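\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\title{Arc- and path-consistency for bounded TCSPs: a fully polynomial approximation scheme and a smoothed analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enforcing binarized-domains arc-consistency (bdAC) or path-consistency (PC) on a Temporal Constraint Satisfaction Problem (TCSP) can split a constraint into exponentially many intervals, and propagation can converge exponentially slowly. We show that a small relative error removes both difficulties, for TCSPs whose constraints are finite unions of closed bounded intervals.

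Let $P^\eps$ be obtained from $P$ by moving every endpoint $a$ outward by $\eps(1+|a|)$. For rational $P$ we compute an exactly path-consistent (or bdArc-consistent) network that contains the closure of $P$ and is contained in $P^\eps$. The time is polynomial in the bit length of the input and in $1/\eps$. The resulting filter loses no solution, and removes everything that exact propagation removes from $P^\eps$. For PC the scheme uses the recent polynomial algorithms for mean-payoff games, and we prove that any such scheme solves parity games. For bdAC, shortest paths computations suffice.

We then consider exact closures. If $P$ has integer endpoints and $s$ is uniform in $[0,\sigma]$, with $\sigma\le1/4$, the closure of $P^s$ is computed exactly, with probability $1-\delta$, in time polynomial in the bit length, $1/\sigma$ and $1/\delta$. If $P$ has arbitrary real endpoints and every interval is widened by $s$, the classical algorithms with a fixed revision order terminate almost surely. With probability $1-\delta$ they use a number of arithmetic operations polynomial in the number of intervals, $R/\sigma$ and $1/\delta$, where $R$ is the range.
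\end{abstract}

\section{Introduction}

A Temporal Constraint Satisfaction Problem, or TCSP \cite{DMP}, confines differences $X_j-X_i$ of real variables to finite unions of intervals. Its consistency problem is NP-hard, and complete solvers combine branching with a local consistency filter. The classical filter is path-consistency (PC). Isli \cite{Isli} proposed a cheaper one, binarized-domains arc-consistency (bdAC), in which the constraints involving the origin $X_0$ act as domains. The two share two difficulties:
\begin{enumerate}
\item \emph{Fragmentation.} A constraint can break into exponentially many intervals \cite{SD}.
\item \emph{Slow convergence.} The time bounds of \cite{DMP,Isli} are cubic in the range, measured in a time unit common to all endpoints. They are exponential in the bit length, and say nothing when the endpoints have no common unit.
\end{enumerate}
The standard response is to weaken the filter by taking convex closures \cite{SD,Isli}. This prevents fragmentation, but gives no bound on the filtering power that is lost.

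We show that the full power of either filter is available in polynomial time, up to an arbitrarily small relative error in the data. All our results concern TCSPs made of closed bounded intervals. Write $\cl(P)$ for the bdAC or the PC closure of $P$, and $P^\eps$ for $P$ with each endpoint $a$ moved outward by $\eps(1+|a|)$.
\begin{enumerate}
\item For rational $P$ we compute a locally consistent network $Q$ with
\[
\cl(P)\subseteq Q\subseteq\cl(P^\eps),
\]
in worst-case time polynomial in the bit length and in $1/\eps$ (Theorem~\ref{main}). This is the main result. It relies on the recent polynomial solvability of mean-payoff games \cite{Comin}.
\item For bdAC the games can be replaced with Bellman--Ford computations (Theorem~\ref{bdac}).
\item For PC some form of game solving is unavoidable: the case $\eps=1/100$ already solves parity games (Theorem~\ref{parity}).
\item For real endpoints, the unmodified algorithms with a fixed revision order terminate for almost every widening $s\in[0,\sigma]$ of the intervals. For all but a fraction $\delta$ of these $s$, their cost is polynomial in the number of intervals, in $1/\delta$, and in the ratio of the range to $\sigma$ (Theorem~\ref{plain}).
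\item For integer $P$, $\sigma\le1/4$ and all but a fraction $\delta$ of the $s\in[0,\sigma]$, the exact closure of $P^s$ can be computed in time polynomial in the bit length, $1/\sigma$ and $1/\delta$ (Theorem~\ref{exact}).
\end{enumerate}

\subsection{Relevance to Artificial Intelligence}
A planning problem can mix deadlines of months with delays of milliseconds. Rounding it to one coarse time grid destroys the short constraints. Our guarantee charges each endpoint an error proportional to its own size. The error affects only the amount of pruning, so a solver that uses the filter remains exact (Corollary~\ref{solver}).

\subsection{Outline of the paper}
Section~\ref{smot} describes the obstacles, and Section~\ref{sdef} gives definitions. Sections~\ref{sscheme} and~\ref{sbdac} present the scheme and its bdAC version, and Section~\ref{sparity} the reduction from parity games. Sections~\ref{splain} and~\ref{sexact} contain the smoothed analysis. Related work is discussed in Section~\ref{srel}, and open questions in Section~\ref{ssum}.

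\section{Main motivation}\label{smot}

Exact filtering cannot be polynomial in the worst case. With the constraints $X_i-X_{i-1}\in\{0,a_i\}$, the closure gives $X_n$ the set of all subset sums of the $a_i$ as its domain. This set can have $2^n$ points, and deciding whether it contains a given value is NP-hard.

For subset sums the remedy is to round after each addition \cite{IK}. That works because there are only $n$ additions, and it fails for propagation. Take
\[
X_2-X_1=X_3-X_2=X_1-X_3=1,\qquad X_1,X_2,X_3\in[H,2H],
\]
with $H$ huge. bdAC refutes this network, and also its relaxation $P^{1/4}$. But a revision moves a bound by a relative amount $O(1/H)$. Rounding outward to a few significant digits cancels the move, and propagation stalls without a refutation. Without rounding, it takes $\Omega(H)$ passes.

We therefore treat two kinds of change differently. Small holes inside an interval are ignored. Small moves of endpoints are accumulated exactly, by solving a system of inequalities. In PC a further problem appears, since an endpoint depends on the sum of \emph{two} moving endpoints. We hold the smaller one fixed, and absorb the resulting error with a strictly subadditive tolerance.

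\section{Temporal Constraint Satisfaction Problems}\label{sdef}

\begin{definition}[bounded TCSP]
A bounded TCSP $P$ on $X_0,\dots,X_n$ has an \emph{entry} $P_{ij}$ for each ordered pair $i\ne j$. Each entry is a nonempty finite union of closed bounded intervals, singletons included, and $P_{ji}=-P_{ij}$. A solution is a vector $x$ with $x_j-x_i\in P_{ij}$ for all $i\ne j$. The entries with index $0$ are the \emph{binarized domains} and their converses. The others are \emph{inner}.
\end{definition}

We write $\nu=n(n+1)$ for the number of entries and $K\ge\nu$ for the total number of intervals. All entries lie in $[-R,R]$, where $R\ge2$. A \emph{component} of a set is a maximal interval in it.

If only the domains are bounded, say by $H$, the inner entries can be clipped to $[-2H,2H]$. This changes neither the solutions, nor the PC closure, nor the domains computed by bdAC. If there is no horizon, imposing $H=nW$ preserves consistency, where $W$ is the largest absolute value of a finite endpoint. Indeed, a consistent choice of intervals has a solution given by shortest path lengths.

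\begin{definition}[rules and closure]
A \emph{network} $A$ assigns a set $A_p\subseteq\RR$, possibly empty, to each ordered pair $p$. Networks are compared entry by entry. A \emph{rule} is a triple $(p,q,r)=((i,j),(i,k),(k,j))$ with $i,j,k$ distinct. It requires
\[
A_p\subseteq A_q+A_r=\{x+y:x\in A_q,\ y\in A_r\}.
\]
Fix a set of rules. A network is \emph{stable} if it satisfies them all. The \emph{closure} $\cl(P)$ is the union of the stable networks contained in $P$. The rules \emph{refute} $P$ if $\cl(P)$ has an empty entry.
\end{definition}

PC is the set of all rules. bdAC is the set of rules with $i=0$ or $j=0$. Unless stated otherwise, our results hold for any set of rules, so they also cover directional and partial path-consistency.

The closure is stable. Its entries are compact, because the topological closure of a bounded stable network is stable. It retains all solutions, because a solution is a stable network of singletons. We do not require $A_{ji}=-A_{ij}$. For bdAC and PC the union of a stable network with its converse is stable, so the closure has this symmetry and our outputs can be given it.

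\begin{definition}[plain propagation]
To \emph{revise} a rule is to set $A_p:=A_p\cap(A_q+A_r)$. A \emph{pass} revises every rule once, in an order fixed in advance. \emph{Plain propagation} starts from $P$ and repeats passes until one changes nothing.
\end{definition}

Every network so obtained contains $\cl(P)$, and the last one, if there is one, equals it. This describes bdAC-1 and PC-1 \cite{Mac,DMP,Isli}, without the cutoff test of \cite{Isli}. Queue-based versions such as bdAC-3, with the queue served in the fixed cyclic order, merely skip revisions that would have no effect.

\begin{definition}[relaxation]
Let $w(x)=1+|x|$. For $0\le t\le1$ and $S\subseteq\RR$ put
\[
S^t=\bigcup_{x\in S}[x-tw(x),\,x+tw(x)].
\]
Thus $[a,b]^t=[a-tw(a),\,b+tw(b)]$. Networks are relaxed entry by entry.
\end{definition}

The term $1$ in $w$ acts like the underflow threshold of floating-point arithmetic. Rescaling the input makes it $2^b$ times smaller at the cost of $b$ more bits per endpoint. Since $w$ is subadditive and $1$-Lipschitz,
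\begin{equation}\label{basic}
(S+T)^t\subseteq S^t+T^t,\qquad (S^s)^t\subseteq S^{s+(1+s)t}
\end{equation}
whenever the exponents are at most $1$.

\begin{definition}[condition number]
Let $\mu$ be the measure $dx/w(x)$. Put
\[
V_P(t)=\sum_p\mu\big(\cl(P^t)_p\big),\qquad
\kappa(P,\eps)=\sup_{\eps\le t\le1}\frac{V_P(t)-V_P(0)}{t}.
\]
\end{definition}

The function $V_P$ is nondecreasing and at most $2\nu\ln(2+2R)$. Hence
\begin{equation}\label{kappa}
\kappa(P,\eps)\le 2\nu\ln(2+2R)/\eps .
\end{equation}

We use the following result \cite[Theorem 1]{Comin}: the values of a mean-payoff game with integer rewards can be computed deterministically in polynomially many arithmetic operations, on numbers of polynomial bit length. Comin gives explicit bounds, refining an earlier algorithm of OpenAI.

A \emph{min-system} has unknowns $y_1,\dots,y_N$, a constant lower bound for each, and inequalities $y_i\ge\min(t_1,\dots,t_k)$. Each term $t_l$ is a constant or has the form $y_j+a$. The link between such systems and games is well known \cite{MSS,BNR}.

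\begin{lemma}\label{minsys}
A solvable min-system whose constants are multiples of $1/D$ has a least solution. Its coordinates are multiples of $1/D$, and it can be computed in polynomial time.
\end{lemma}

\begin{proof}
The right-hand sides are monotone, so the pointwise infimum of all solutions is a solution. Rounding down to multiples of $1/D$ preserves solutions.

Add an unknown $y_0$ and write each constant $c$ as $y_0+c$. A bound $y_i\le c$ becomes $y_0\ge y_i-c$, which has the same form as the other inequalities. By binary search on each coordinate, it is therefore enough to decide solvability.

Add the inequalities $y_i\ge y_i$ and consider the following game. At an unknown, Max picks an inequality with that unknown on the left. Min picks a term $y_j+a$, pays $a$, and play moves to $y_j$. A solution lets Min keep the total payment bounded above, so all values are at most $0$. Conversely, if all values are at most $0$, an optimal positional strategy of Min \cite{EM} selects one term per inequality so that no cycle has positive weight. The selected difference constraints are then solvable.
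\end{proof}

\section{An approximation scheme for bdAC and PC}\label{sscheme}

\subsection{The algorithm}

Let $L$ be the least integer with $2^{L-1}\ge1+R$. The algorithm maintains a network $A$ and works in phases. In a phase of accuracy $\xi\in(0,1]$, put
\[
\tau=\xi/L,\qquad \eta=\tau/8,\qquad \rho(x)=\eta\lfloor w(x)\rfloor .
\]
Note that $\eta w(x)/2\le\rho(x)\le\eta w(x)$. There are two operations.

\medskip\noindent\textbf{CUT.}
Suppose that for some rule $(p,q,r)$ and some $x\in A_p$, the interval $[x-\eta w(x),x+\eta w(x)]$ is disjoint from $A_q+A_r$. Remove from $A_p$ the component of $\RR\setminus(A_q+A_r)$ that contains $x$.

\medskip\noindent\textbf{SHAVE.}
Take an unknown $y_I\ge u_I$ for every component $I=[u_I,v_I]$ of every entry. Let $(p,q,r)$ be a rule and $I$ a component of $A_p$. An \emph{option} is a pair of components, one of $A_q$ and one of $A_r$, whose sum meets $[u_I,u_I+\rho(u_I)]$. We write it $(J,G)$, in an order such that $w(u_G)\le w(u_J)$. For each such rule and $I$, impose
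\begin{equation}\label{shave}
y_I\ge\min\Big(\{u_I+\rho(u_I)\}\cup\{y_J+u_G:(J,G)\text{ an option}\}\Big).
\end{equation}
This min-system has the solution $y_I=u_I+\rho(u_I)$. Let $(u'_I)$ be its least solution. The same construction applied to $-A$ gives right endpoints $v'_I\in[v_I-\rho(v_I),v_I]$. Replace each $I$ with $I'=[u'_I,v'_I]$, deleting it if $u'_I>v'_I$.

The SHAVE is \emph{productive} if it deletes a component, or if $u'_I=u_I+\rho(u_I)$ or $v'_I=v_I-\rho(v_I)$ for some $I$.

\medskip
The output is a thickening of $A$. Put
\[
g(x)=\sum_{k=0}^{L-1}\min(w(x),2^k),\qquad
\widehat S=\bigcup_{x\in S}[x-\tau g(x),\,x+\tau g(x)].
\]
The whole procedure is given in Figure~\ref{fig}.

\begin{figure}[ht]
\begin{enumerate}
\item[] \textbf{Input:} a rational bounded TCSP $P$, a set of rules, a rational $\eps\in(0,1]$.
\item[] \textbf{procedure} APPROX$(P,\eps)$
\item $A:=P$
\item \textbf{for} $\xi=1,\frac12,\frac14,\dots$, down to the first value that is at most $\eps$
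\item \quad \textbf{repeat}
\item \qquad \textbf{if} a CUT applies \textbf{then} perform it \textbf{else} perform a SHAVE
\item \quad \textbf{until} an unproductive SHAVE has been performed
\item \textbf{return} $\widehat A$, computed with the last $\xi$
\end{enumerate}
\caption{The approximation scheme.}\label{fig}
\end{figure}

\subsection{Correctness}

\begin{lemma}\label{sound}
Both operations preserve the inclusions $\cl(P)\subseteq A\subseteq P$.
\end{lemma}

\begin{proof}
Write $C=\cl(P)$. A CUT removes only points outside $A_q+A_r$, and $C_p\subseteq C_q+C_r\subseteq A_q+A_r$.

For a SHAVE and a component $I$ of $A_p$, let $y_I$ be the least element of $(C_p\cap I)\cup\{u_I+\rho(u_I)\}$. We check (\ref{shave}). If $y_I<u_I+\rho(u_I)$, then $y_I\in C_p$, so $y_I$ is the sum of a point of $C_q$ and a point of $C_r$. The components containing these points form an option $(J,G)$. The point in $J$ is at least $y_J$, and the point in $G$ is at least $u_G$. So $y$ is a solution, and $u'_I\le y_I$. With the symmetric argument, $C_p\cap I\subseteq I'$.
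\end{proof}

\begin{lemma}\label{gauge}
The function $g$ is $L$-Lipschitz and $g\le Lw$. For $x,y\in[-R,R]$ we have $g(x)\ge w(x)$ and
\[
g(x)+g(y)\ge g(x+y)+\tfrac12\min(w(x),w(y)).
\]
\end{lemma}

\begin{proof}
Each term of $g$ is $1$-Lipschitz, subadditive and at most $w$. The last term equals $w$ on $[-R,R]$. Let $m=\min(w(x),w(y))$ and choose $k$ with $m/2<2^k\le m$. The $k$-th term equals $2^k$ at both $x$ and $y$, and is at most $2^k$ at $x+y$.
\end{proof}

Since $\tau L\le1$, the maps $x\mapsto x\pm\tau g(x)$ are nondecreasing and $2$-Lipschitz. Write $\varphi(x)=x-\tau g(x)$. Then $\widehat{[a,b]}=[\varphi(a),\,b+\tau g(b)]$, and
\begin{equation}\label{hat}
S^\tau\subseteq\widehat S\subseteq S^\xi\qquad\text{for }S\subseteq[-R,R].
\end{equation}

The next lemma is the central step. It turns the approximate fixed point reached by a phase into an exact one.

\begin{lemma}\label{stable}
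If $A'$ is the network at the end of a phase, then $\widehat{A'}$ is stable.
\end{lemma}

\begin{proof}
Let $A$ be the network before the last SHAVE. No CUT applies to $A$, and that SHAVE deletes nothing. For each component $I$,
\[
\varphi(u'_I)\le\varphi(u_I)+2\eta w(u_I)\le u_I-\tfrac{\tau}{2}w(u_I).
\]
The same holds at the right end, so
\begin{equation}\label{cover}
I\subseteq I^{\tau/2}\subseteq\widehat{I'} .
\end{equation}
Fix a rule $(p,q,r)$ and a component $I$ of $A_p$, and put $\Sigma=\widehat{A'_q}+\widehat{A'_r}$. The interval $\widehat{I'}$ consists of $I$, the left margin $[\varphi(u'_I),u_I]$, and a right margin. We show that each lies in $\Sigma$.

\emph{The interval $I$.} Let $x\in I$. As no CUT applies, some $y\in A_q+A_r$ has $|x-y|\le\eta w(x)$. Then $w(x)\le2w(y)$, so $|x-y|\le\frac\tau2w(y)$. By (\ref{basic}) and (\ref{cover}), $x\in(A_q+A_r)^{\tau/2}\subseteq\Sigma$.

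\emph{The left margin.} The SHAVE is unproductive, so $u'_I<u_I+\rho(u_I)$. By (\ref{shave}), some option $(J,G)$ has $u'_I\ge u'_J+u_G$. Put $m=w(u_G)$ and $z=u'_J+u'_G$. Then
\begin{equation}\label{err}
z\le u'_I+\eta m .
\end{equation}
Both $w(u'_J)$ and $w(u'_G)$ are at least $(1-\eta)m\ge m/2$. By Lemma~\ref{gauge}, the left endpoint of the interval $\widehat{J'}+\widehat{G'}$ satisfies
\[
\varphi(u'_J)+\varphi(u'_G)\le\varphi(z)-\frac{\tau m}{4}
\le\varphi(u'_I)+2\eta m-\frac{\tau m}{4}=\varphi(u'_I).
\]
By (\ref{cover}) this interval contains $J+G$. By the definition of an option, it therefore contains a point that is at least $u_I$. So it contains the left margin.

The right margin is symmetric.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Let $P$ be a bounded TCSP with rational endpoints, and let $\eps\in(0,1]$ be rational. APPROX returns a stable network $Q$, made of finitely many rational intervals, with
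\[
\cl(P)\subseteq Q\subseteq\cl(P^\eps)\subseteq P^\eps .
\]
Its running time is polynomial in $\kappa(P,\eps)$ and the bit length of $(P,\eps)$. In particular, it is polynomial in $1/\eps$ and the bit length.
\end{theorem}

\begin{proof}
By Lemmas~\ref{sound} and~\ref{stable} and by (\ref{hat}), at the end of a phase $\widehat A$ is a stable network inside $P^\xi$. Therefore
\begin{equation}\label{phase}
\cl(P)\subseteq A\subseteq A^\tau\subseteq\widehat A\subseteq\cl(P^\xi).
\end{equation}
The last phase gives the stated inclusions.

We now count operations. For a phase that starts from a network $B$, let
\[
E=\sum_p\mu\big(B_p^\eta\setminus\cl(P)_p\big).
\]
Associate with a CUT at $x$ the interval $[x,x+\eta w(x)/2]$. It lies in $B_p^\eta\setminus\cl(P)_p$ and has measure at least $\eta/4$. A later CUT at $x'$ in the same entry has $|x-x'|>\eta w(x)$, and hence also $|x-x'|>\eta w(x')/2$. So these intervals are disjoint, and the phase has at most $4E/\eta$ CUTs.

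A productive SHAVE that deletes no component removes a whole interval $[u_I,u_I+\rho(u_I))$ or $(v_I-\rho(v_I),v_I]$. Its measure is at least $\eta/4$. So the phase has at most $4E/\eta$ such SHAVEs.

In the first phase, $E=O(\nu L)$ and $\eta=1/(8L)$. In a later phase, (\ref{phase}) for the preceding phase gives $B^\eta\subseteq\cl(P^{2\xi})$, where $\eps<2\xi\le1$. Thus $E\le2\xi\,\kappa(P,\eps)$, and
\[
4E/\eta\le64L\,\kappa(P,\eps).
\]
A CUT adds at most one component, and a SHAVE adds none. So $K$ plus the total number of CUTs bounds both the number of components and the number of deleting SHAVEs. There are $O(1+\log(1/\eps))$ phases, each with one unproductive SHAVE. The numbers of operations and of components are therefore polynomial.

Let $D$ be a common denominator of the input endpoints and of the last $\eta$. All endpoints of $A$ remain multiples of $1/D$ in $[-R,R]$; for a SHAVE this is Lemma~\ref{minsys}. To find a CUT, scan the components $(a,b)$ of $\RR\setminus(A_q+A_r)$, and test whether $A_p$ meets the interval defined by $x-\eta w(x)>a$ and $x+\eta w(x)<b$. A SHAVE takes polynomial time by Lemma~\ref{minsys}. The last assertion follows from (\ref{kappa}).
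\end{proof}

Consider a solver that branches on the input intervals of the entries, so that each node is a refinement $P'$ of $P$. Its leaves are convex TCSPs, and it tests them exactly by shortest paths \cite{DMP}. Let it discard a node whenever APPROX$(P',\eps)$ has an empty entry. The inclusions of Theorem~\ref{main} give the following.

\begin{corollary}\label{solver}
This solver decides the consistency of a rational bounded TCSP exactly. Its time per node is polynomial in the bit length and $1/\eps$. It discards every node $P'$ for which exact propagation refutes $(P')^\eps$.
\end{corollary}

\section{bdAC with shortest paths in place of games}\label{sbdac}

For bdAC we can arrange that each inequality has at most one nonconstant term. Such systems are familiar from interval analysis \cite{GLRSSW}.

\begin{lemma}\label{oneplayer}
Suppose that each inequality of a min-system has the form $y_i\ge c$ or $y_i\ge\min(c,y_j+a)$. Its least solution can be found with at most one Bellman--Ford computation per inequality, plus a final one.
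\end{lemma}

\begin{proof}
View $y_i\ge\min(c,y_j+a)$ as an edge $j\to i$ of weight $a$. Suppose that there is a simple cycle of positive weight. Write its inequalities as $y_i\ge\min(c_i,y_{i-1}+a_i)$, with indices modulo $k$, and put
\[
z_i=\min_{0\le l<k}\,(c_{i-l}+a_{i-l+1}+\dots+a_i).
\]
Since the cycle is positive, $z_i=\min(c_i,z_{i-1}+a_i)$. Summing around the cycle shows that $z_{i_0}=c_{i_0}$ for some $i_0$. In the same way, every solution has $y_j\ge c_j\ge z_j$ for some $j$. By induction along the cycle it has $y_i\ge z_i$ for all $i$. So inequality $i_0$ can be replaced with $y_{i_0}\ge c_{i_0}$, which removes an edge.

When no positive cycle is left, going around a cycle cannot raise a value. Relaxing all edges $N$ times, starting from the constant lower bounds, then gives the least solution.
\end{proof}

\begin{theorem}\label{bdac}
For bdAC, a network $Q$ as in Theorem~\ref{main} can be computed in time polynomial in $1/\eps$ and the bit length, without solving mean-payoff games.
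\end{theorem}

\begin{proof}
We run a single phase, with $\xi=\eps/2$ and with $\tau,\eta$ as before. Put $\theta=\eta/8$ and $\eta'=\theta\eta/2$. Call an open interval $(a,b)$ \emph{wide} if $b-a\ge\eta\max(w(a),w(b))$. We make three changes.
\begin{enumerate}
\item In the binarized domains and their converses, first fill every gap between consecutive components that is not wide. The result $P'$ satisfies $P\subseteq P'\subseteq P^\eta$.
\item In SHAVE, use $\rho(x)=\eta'\lfloor w(x)\rfloor$.
\item In (\ref{shave}), replace $y_J+u_G$ with the constant $u_J+u_G$ whenever $w(u_G)>\theta w(u_J)$.
\end{enumerate}
Lemma~\ref{sound} holds for $P'$, since the third change only lowers terms. Lemma~\ref{stable} holds provided that (\ref{err}) does. For a replaced term,
\[
z-u'_I\le\eta'\big(w(u_J)+w(u_G)\big)\le2\eta'm/\theta=\eta m .
\]
So the output is stable and contains $\cl(P)$. By (\ref{basic}) it lies in $(P^\eta)^\xi\subseteq P^\eps$. The count in Theorem~\ref{main} gives $O(K+\nu L/\eta')$ operations.

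A bounded open interval containing a wide one is wide. The interval $(x-\eta w(x),x+\eta w(x))$ of a CUT is wide. Hence all gaps in the domains stay wide.

Now consider an inequality (\ref{shave}). Inner entries are never revised, so their unknowns equal their lower bounds and are constants. In each remaining term $y_J+u_G$, the component $J$ belongs to the one domain on the right-hand side of the rule, and $|u_G|\le\theta w(u_J)$.

If such a term has $u_J+u_G+\eta'w(u_J)\le u_I$, the inequality holds throughout the box $u\le y\le u+\rho(u)$. We drop it, which does not change the least solution. Otherwise all such terms satisfy
\[
u_I-\eta'w(u_J)<u_J+u_G\le u_I+\eta'w(u_I).
\]
With $d=|u_J-u_I|$ this gives $d\le(\theta+\eta')(w(u_I)+d)$, so $d\le2\theta w(u_I)$. Two different such components would have left endpoints at most $4\theta w(u_I)$ apart. But the gap preceding the later one has length at least $\eta(1-2\theta)w(u_I)>4\theta w(u_I)$.

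So only one unknown occurs on the right. Keep its least offset and the least constant, and apply Lemma~\ref{oneplayer}.
\end{proof}

\section{Approximate path-consistency solves parity games}\label{sparity}

In a parity game, Even wins a play if the largest priority seen infinitely often is even. Solving such games reduces to deciding whether Even wins from every vertex. Indeed, if she does not, turn vertices one at a time into sinks that she wins, keeping each change after which the answer is still negative. Odd wins from the unchanged vertices, so remove his attractor of them and repeat.

\begin{theorem}\label{parity}
From a parity game one can construct in polynomial time a bounded integer TCSP $P$ with the following properties. If Even wins from every vertex, $P$ has a solution. Otherwise PC refutes $P^{1/100}$.
\end{theorem}

\begin{proof}
We may assume that each of the $N$ vertices has two successors, possibly equal, and that all cycles have length at least three. As in the usual reduction to mean payoff \cite{Jur}, give a vertex $v$ of priority $\pi$ the weight $c_v=-100(-4N)^\pi$. A simple cycle has negative weight if its top priority is even, and positive weight if it is odd. This stays true if each $c_v$ is changed by at most $|c_v|/2$.

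Let $H=N\max_v|c_v|$ and $F=[10H,11H]$. Take a variable $X_v$ for each vertex, with $X_v-X_0\in F$. If Odd owns $v$, require $X_v-X_u\in[c_v,H]$ for each successor $u$. If Even owns $v$, with successors $u_1,u_2$, add two variables $Y_1,Y_2$ of its own and require, for $i=1,2$,
\begin{align*}
Y_i-X_0&\in\{0\}\cup F,& X_v-Y_i&\in\{0\}\cup F,\\
Y_2-Y_1&\in(-F)\cup F,& Y_i-X_{u_i}&\in(-F)\cup[c_v,H].
\end{align*}
All other entries are $[-11H,11H]$.

Suppose that Even wins everywhere, and fix a winning positional strategy. Let $X_0=0$. Let $X_v$ be $10H$ plus the largest weight of a possibly empty path from $v$ that follows the strategy, where an edge has the weight of its source. At Even's vertices set $Y_i=X_v$ for the chosen successor, and set the other $Y$ to $0$. This is a solution.

Conversely, suppose that the PC closure of $P^{1/100}$ has no empty entry. Below, a \emph{value} of a difference is an element of its entry in this closure. The relaxation of $\{0\}$ lies in $[-1,1]$. That of $F$ lies in $[9H,12H]$, whose elements we call \emph{large}. Let $\lambda_v$ be the least value of $X_v-X_0$, and let $c'_v=c_v-w(c_v)/100$.

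At Odd's vertices, the rule through $X_u$ gives $\lambda_v\ge\lambda_u+c'_v$. At Even's vertices put $m=\min(\lambda_{u_1},\lambda_{u_2})+c'_v$, and argue in four steps.
\begin{enumerate}
\item By the rule through $X_{u_i}$, each large value of $Y_i-X_0$ is at least $m$.
\item By the rule through $X_0$, each large value of $Y_2-Y_1$ is at least $m-1$.
\item By the rule through $Y_2$, each large value of $X_v-Y_1$ is at least $m-2$.
\item By the rule through $Y_1$, $\lambda_v\ge m-3$.
\end{enumerate}
Here we use that neither the sum nor the difference of two large numbers is large.

Let Even always move to the successor with the smaller $\lambda$. Every remaining edge $v\to u$ satisfies $\lambda_v\ge\lambda_u+c'_v-3$. So no remaining cycle has positive weight under $c'_v-3$. These weights are within $|c_v|/2$ of $c_v$. Hence every remaining simple cycle has even top priority, and Even wins everywhere.
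\end{proof}

\section{Smoothed analysis of the classical algorithms}\label{splain}

In this section the endpoints are arbitrary real numbers. A \emph{widening} of a bounded TCSP replaces each interval $[a,b]$ with $[a-\alpha s,\,b+\beta s]$. The \emph{speeds} $\alpha,\beta\ge1$ may depend on the interval. We write $P(s)$ for the result, and choose $R$ so that $P(2\sigma)$ lies in $[-R,R]$. Speeds equal to $1$ give additive noise, and speeds $w(a),w(b)$ give $P^s$.

\subsection{Fragmentation}

\begin{lemma}\label{frag}
Fix a finite sequence of revisions and an entry $p$. Let $A_p(s)$ be that entry after the revisions are applied to $P(s)$, with $s$ uniform in $[0,\sigma]$. There is a random variable $Z$ with $\mathbb E Z\le2R/\sigma$ such that, almost surely:
\begin{enumerate}
\item $A_p(s)$ has at most $Z/2$ components;
\item each of its left (right) endpoints is a sum of at least one and at most $Z$ left (right) endpoints of input intervals of $P(s)$.
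\end{enumerate}
\end{lemma}

\begin{proof}
After $k$ revisions, each left endpoint is a sum of at most $2^k$ left input endpoints, and similarly on the right. These sums form a finite set of affine functions of $s$. Split $[0,\sigma]$ at the finitely many points where two distinct ones meet. On each open piece, every comparison made by the revisions has a constant outcome. So each endpoint of $A_p(s)$ follows a single sum, and moves outward at the total speed of its terms.

Let $Z$ be the derivative of the length of $A_p(s)$. It is the sum of the speeds of all endpoints, which gives both items. The length is nondecreasing and at most $2R$, so $\int_0^\sigma Z\,ds\le2R$.
\end{proof}

\begin{remark}
For $P^s$ with $\sigma\le1$, an endpoint at $x$ has speed at least $w(x)/2$. Differentiating $\mu(A_p(s))$ instead of the length bounds the expected number of components by $2\ln(1+R)/\sigma$, however many revisions are made.
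\end{remark}

\subsection{Termination}

We need a standard maximal inequality.

\begin{lemma}\label{maximal}
Let $V:[0,b]\to[0,V_{\max}]$ be nondecreasing, and let $M>0$. Outside a set of Lebesgue measure at most $5V_{\max}/M$, every $s$ satisfies $V(s+t)-V(s)\le Mt$ for all $t\in(0,b-s]$.
\end{lemma}

\begin{proof}
Choose a violating interval $[s,s+t]$ for each exceptional $s$. By Vitali's covering lemma, the fivefold dilates of some disjoint subfamily cover them all. The lengths in that subfamily sum to at most $V_{\max}/M$.
\end{proof}

\begin{theorem}\label{plain}
Let $P(s)$ be a widening of a bounded TCSP with real endpoints, with $s$ uniform in $[0,\sigma]$. Let $\delta\in(0,1)$ and $\Delta=\nu R/(\sigma\delta)$. With probability at least $1-\delta$, plain propagation on $P(s)$ reaches the exact closure within
\[
T=O\big(K\Delta\log(K\Delta)\big)
\]
passes. On the same event, all entries that it produces satisfy the two items of Lemma~\ref{frag} with $Z$ replaced by $\Lambda=8(n+1)^3TR/(\sigma\delta)$. It then uses a number of arithmetic operations polynomial in $K$, $R/\sigma$ and $1/\delta$. In particular, it terminates for almost every $s$.
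\end{theorem}

\begin{proof}
Let $T=\lceil cK\Delta\log_2(K\Delta)\rceil$ for a large absolute constant $c$. The input and the first $T$ passes involve at most $2(n+1)^3T$ sets. By Lemma~\ref{frag} and Markov's inequality, all of them have $Z\le\Lambda$, except with probability $\delta/2$.

Let $U(s)\le2\nu R$ be the total length of the entries of $\cl(P(s))$, and put $M=20\Delta$. By Lemma~\ref{maximal}, except with probability $\delta/2$,
\begin{equation}\label{lip}
U(s+t)-U(s)\le Mt\qquad(0<t\le\sigma).
\end{equation}
Fix an $s$ with both properties, and suppose that each of the first $T$ passes makes a change. Let $A(k)$ be the network after $k$ passes. Define the \emph{step} of pass $k$ as
\[
h_k=\max\{\mathrm{dist}(x,A_p(k)):p\text{ an entry},\ x\in A_p(k-1)\}\in(0,\infty].
\]
We show that few steps share a scale, and that few scales occur.

\emph{Few steps share a scale.} Fix $\ell>0$. For a pass with $h_k>\ell/2$, take $p$ and $x$ attaining $h_k$, and associate with it the interval $[x-\ell/4,x+\ell/4]$. It is disjoint from $\cl(P(s))_p$. It is also disjoint from the intervals of later passes in the same entry, whose centers lie in $A_p(k)$.

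For $\ell=\sigma/2$ these intervals lie in $[-R,R]$. So at most $8\nu R/\sigma\le M$ passes have $h_k>\sigma/4$.

Now let $\ell\le\sigma/4$ and $h_k\le\ell$, and put $B=[-2\ell,2\ell]$. For each rule,
\[
A_p(k)\subseteq A_q(k-1)+A_r(k-1)\subseteq A_q(k)+A_r(k)+B .
\]
Adding $B$ to both sides shows that the network $A(k)+B$ is stable. It lies in $P(s+2\ell)$, and hence in $\cl(P(s+2\ell))$. It contains the intervals associated with all later passes whose step exceeds $\ell/2$. By (\ref{lip}) there are at most $2M\ell/(\ell/2)=4M$ of these. So each class $(\ell/2,\ell]$, with $\ell=\sigma2^{-j}$ and $j\ge2$, contains the steps of at most $4M+1$ passes.

\emph{Few scales occur.} We use a counting argument of Goemans (see \cite{Rad}). A finite step is attained at an endpoint of $A_p(k-1)$ or at the middle of a gap of $A_p(k)$. It is therefore the distance, or half the distance, between two endpoints. So $2h_k=\langle c_k,z\rangle$, where $z\in\RR^{2K}$ lists the input endpoints of $P(s)$ and $c_k$ is an integer vector with $\|c_k\|_1\le4\Lambda$.

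Choose one step from each occupied class with $j$ even, say $m\le T$ steps in all. Each is more than twice the next, so their $2^m$ subset sums are distinct. The subset sums of the corresponding vectors are then distinct too. Hence $2^m\le(8T\Lambda+1)^{2K}$. The same holds for $j$ odd.

Together these bounds give
\[
T\le M+(4M+1)\cdot4K\log_2(8T\Lambda+1).
\]
Since $\Lambda=O(KT\Delta)$, this is false when $c$ is large. So some pass among the first $T$ changes nothing. A revision costs $O(\Lambda^2\log\Lambda)$ operations. The last assertion follows by letting $\delta$ tend to $0$.
\end{proof}

\begin{remark}
The theorem also gives polynomial bounds when the endpoints of the entries $P_{ij}$, $i<j$, move outward by independent amounts, uniform in $[0,\sigma]$. Condition on the differences between these amounts. The least amount is then uniform in an interval $[0,\sigma']$, and plays the role of $s$. Since $\sigma'$ is no smaller than the least amount, $\sigma'\ge\delta\sigma/K$ with probability at least $1-\delta$.
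\end{remark}

\section{Exact closures under relative noise}\label{sexact}

The dependence on $R$ in Theorem~\ref{plain} cannot be made logarithmic for relative noise, as the three-variable cycle of Section~\ref{smot} shows. APPROX does achieve a logarithmic dependence. On a well-conditioned input, it reaches exponentially small error in polynomial time, and this is enough to recover the closure.

\begin{theorem}\label{exact}
Let $P$ be a bounded TCSP with integer endpoints, let $\sigma,\delta\in(0,1/4]$ be rational, and let $s$ be uniform in $[0,\sigma]$. There is an algorithm that reads bits of $s$ and runs in time polynomial in the bit length of the input, $1/\sigma$ and $1/\delta$. With probability at least $1-\delta$ it outputs $\cl(P^s)$ exactly, each endpoint being given as $\alpha+\beta s$ with $\alpha,\beta$ integers.
\end{theorem}

\begin{proof}
Let $P$ lie in $[-R,R]$, so that $P^{2\sigma}$ lies in $[-2R,2R]$. Put $C=\cl(P^s)$. Each of the following properties fails with probability at most $\delta/3$.
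\begin{enumerate}
\item $C$ has finitely many components. Its left endpoints have the form $\alpha-\beta s$ and its right endpoints the form $\alpha+\beta s$, with integers $\alpha$ and $1\le\beta\le B$. Here $B=\lceil\Lambda(1+R)\rceil$, with $\Lambda$ given by Theorem~\ref{plain} for $2R$ and $\delta/3$. The bit length of $B$ is polynomial.
\item $|\alpha+\beta s|\ge\gamma:=\sigma\delta/(12B)$ for all integer pairs $(\alpha,\beta)\ne(0,0)$ with $|\beta|\le2B$. Indeed, each $\beta\in\{1,\dots,2B\}$ excludes a subset of $[0,1]$ of length $2\gamma$.
\item $V_P(s+t)-V_P(s)\le Mt$ for $0<t\le1-s$. By Lemma~\ref{maximal} we may take for $M$ an integer between $30\nu\ln(2+2R)/(\sigma\delta)$ and twice that number.
\end{enumerate}
Assume all three. By the first two, the components of $C$ and the gaps between them have length at least $\gamma$.

Let $\eps$ be the largest power of two that is at most $\gamma/(100MRB)$. Read enough bits of $s$ to find a multiple $s'$ of $\eps$ in $[s,s+\eps]$, and put $P'=P^{s'}$. By (\ref{basic}),
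\[
P^s\subseteq P'\subseteq(P')^t\subseteq P^{s+3t}\qquad(\eps\le t\le1/4).
\]
For these $t$ we get $V_{P'}(t)-V_{P'}(0)\le3Mt$. For $t\ge1/4$ we use $V_{P'}(t)=O(\nu\log R)$. Hence $\kappa(P',\eps)=O(M)$.

By Theorem~\ref{main}, APPROX$(P',\eps)$ returns in polynomial time a network $Q$ with $C\subseteq Q\subseteq\cl(P^{s+3\eps})$. Each set $Q_p\setminus C_p$ has $\mu$-measure at most $3M\eps$. Its length is therefore at most $3M\eps(2+2R)<\gamma/4$.

Discard the components of $Q$ that are shorter than $\gamma$; they contain no point of $C$. Each remaining component contains exactly one component of $C$, and their endpoints differ by less than $\gamma/4$. For a remaining endpoint $y$, the true endpoint $\alpha+\beta s$ thus satisfies
\[
|\beta|\le B,\qquad|\alpha+\beta s'-y|\le\gamma/3 .
\]
No other integer pair does, by the second property and $B\eps\le\gamma/12$. The pair is found by integer programming in two variables, in polynomial time \cite{Len}.

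To bound the time for the exceptional $s$ as well, stop the algorithm when it exceeds the polynomial bound just obtained.
\end{proof}

\section{Related work}\label{srel}

\subsection{Arc consistency and path consistency}
Dechter, Meiri and Pearl \cite{DMP} introduced PC for TCSPs. Their termination argument and their pseudo-polynomial bound apply to rational data. Schwalb and Dechter \cite{SD} identified fragmentation, and proposed Upper-Lower Tightening and Loose Path-Consistency. Isli \cite{Isli} defined bdAC with its weak and loose versions, and showed that propagation can diverge on unbounded networks.

SHAVE is related to the loose filters, in that it moves endpoints without splitting intervals. Those filters never open a hole, however wide, so they do not have the guarantee of Theorem~\ref{main}. Rounding to a uniform grid of polynomial size gives only an additive error $\eps R$. To our knowledge, no relative-error scheme and no smoothed bound were known for either closure.

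We omit the cutoff that \cite{Isli} derives from the convex closure, because it can reject consistent disjunctive networks. For $X_1=0$, $X_2\ge0$ and $|X_2-X_1|\ge1$ the cutoff is $0$, and the revised domain $[1,\infty)$ is discarded. An explicit horizon avoids this.

\subsection{Slow convergence and games}
Lhomme \cite{Lho} stops numerical propagation when changes become small. Section~\ref{smot} shows that this alone need not bring the result close to the fixed point. Bordeaux et al.\ \cite{BKNV} proved that the fixed point problem for integer bound propagation on linear constraints is NP-complete.

Min-systems appear as AND/OR precedence constraints \cite{MSS} and as max-atom systems \cite{BNR}. Replacing slow iteration by the solution of a game is an established idea in program analysis \cite{GS}. These works keep a fixed number of bounds per variable, whereas our closures have no polynomial bound on their number of endpoints. Guarantees stated through a relaxed input are familiar from $\delta$-complete decision procedures \cite{GAC}.

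\subsection{Smoothed analysis}
The framework is due to Spielman and Teng \cite{ST}. Like Beier and V\"ocking \cite{BV}, we prove polynomial tail bounds rather than polynomial expected time, and we read random bits on demand. Smoothed polynomial bounds for deterministic games on finite graphs were obtained by Loff and Skomra \cite{LS} and by Asadi, Chatterjee and Luo \cite{ACL}. The former also proceed through a condition number.

\section{Summary and future work}\label{ssum}

For rational TCSPs with closed bounded intervals, bdAC and PC have a fully polynomial approximation scheme with relative error. Under random relative widening of an integer TCSP, the same algorithm recovers the exact closure in polynomial time, with high probability. Under random widening of a real TCSP, the classical algorithms terminate almost surely.

Several questions remain. For PC, our scheme inherits the very large exponents of the present mean-payoff algorithms. The bdAC version does not, but we have neither optimized nor implemented it. Theorem~\ref{plain} assumes a revision order that does not depend on the data. Finally, strong $k$-consistency for $k\ge4$ derives relations of dimension at least two, whose boundaries are not described by endpoints. We do not know whether it has a similar scheme.

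\end{document}
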